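\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{theoremA}{Theorem}[section]
\newtheorem{lemmaA}[theoremA]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\renewcommand{\H}{\mathcal H}
\newcommand{\M}{\mathcal M_1^+}
\newcommand{\m}{\mathbf m}
\renewcommand{\d}{\mathrm d}
\newcommand{\HSIC}{\operatorname{HSIC}_K}
\newcommand{\MMD}{\operatorname{MMD}_K}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
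\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tb}{\textbf}
\newcommand{\jover}[2]{\overset{\text{(#1)}}{#2}}

\title{The Minimax Risk of HSIC with Many Components:\\ Estimation and Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hilbert-Schmidt independence criterion (HSIC) measures the joint dependence of $d$ random variables. For fixed $d$ and fixed bounded kernels, its minimax rate of estimation is $n^{-1/2}$, like that of the maximum mean discrepancy (MMD). For MMD this rate is dimension-free. We show that for HSIC it is not, and we determine the minimax risk itself. For arbitrary normalized kernels on arbitrary spaces, and for all $n$ and $d$, the minimax root mean squared error equals $r(\Delta/n)$ up to a universal multiple of $n^{-1/2}$. Here $\Delta$ is an explicit effective number of components ($\Delta=d$ for Gaussian kernels), and $r(\gamma)$ is the minimax risk of estimating $e^{-\gamma t}$ from one Poisson count with mean $t$. Thus HSIC can be estimated uniformly consistently if and only if $\Delta=o(n)$. For $1\ll\Delta\ll n$ the minimax mean squared error is asymptotically $\Delta/(2en)$, and the V-statistic attains it. Testing is easier than estimation: for the usual kernels the minimax separation from independence has order $\min(1,n^{-1/2}+d/n)$, which the standard permutation test achieves. When $\Delta\gg\sqrt n$, the minimax separation at error levels $\alpha$ and $\beta$ is asymptotically $1-(\beta/(1-\alpha))^{\Delta/n}$, and a new test attains it.
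\end{abstract}

\noindent\tb{Keywords:} Hilbert-Schmidt independence criterion, joint independence, minimax risk, minimax separation, high dimension, reproducing kernel Hilbert space

\section{Introduction}\label{sec:intro}

Kernel discrepancies compare distributions through their mean embeddings in a reproducing kernel Hilbert space (RKHS). One of their main attractions is accuracy that does not depend on the domain. If the kernel is bounded by one, the empirical embedding has root mean squared error at most $n^{-1/2}$ on any space, and the maximum mean discrepancy (MMD; \citealt{gretton12}) inherits this guarantee. The Hilbert-Schmidt independence criterion (HSIC; \citealt{gretton05}) is the MMD, for a product kernel, between a joint distribution and the product of its marginals. Its version for $d\ge2$ components \citep{sejdinovic13,pfister18,szabo18} is a standard measure of joint independence. In causal discovery, for instance, it is applied to the residuals of a fitted graph, and $d$ is the number of nodes \citep{pfister18,kalinke23}.

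Minimax lower bounds of order $n^{-1/2}$ were first obtained on Euclidean spaces, for MMD \citep{tolstikhin16}, for the mean embedding \citep{tolstikhin17} and for HSIC \citep{kalinke24}. \citet{cribeiro26} proved them for MMD, HSIC and the kernel Stein discrepancy on general topological spaces. For the Stein discrepancy, \citet{gogolashvili26} identified the spectral quantity that multiplies $n^{-1/2}$.

The results on HSIC fix the kernels and $d$, and let $n$ grow. They do not say how many observations are needed to measure or to detect dependence among $d$ variables. Nor does the answer follow from the theory of MMD, because no sample from the product of the marginals is observed. We answer both questions, including the leading constants. Our \tb{contributions} are as follows.
\begin{enumerate}[label=(\roman*)]
\item We determine the minimax risk of estimating HSIC and the centered cross-covariance operator up to an additive $80n^{-1/2}$, for all $n$, all $d$ and all normalized kernels (Theorem~\ref{th:est}). The kernels enter through one number $\Delta$, which equals $d$ for the usual kernels. The risk has order $\min(1,\sqrt{d/n})$ for these kernels, so HSIC is not dimension-free.
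\item We show that the V-statistic attains the exact constant: its worst-case mean squared error and the minimax one are both asymptotic to $\Delta/(2en)$ when $1\ll\Delta\ll n$ (Theorem~\ref{th:vstat}).
\item We prove that testing independence is strictly easier. For the usual kernels the minimax separation has order $\min(1,n^{-1/2}+d/n)$, with a transition at $d\asymp\sqrt n$. Above the transition we find its exact asymptotic value and a test that attains it (Theorem~\ref{th:test}). The permutation test of \citet{pfister18} has the optimal order for all $n$ and $d$ (Theorem~\ref{th:perm}).
\item We find the minimax rate for Gaussian kernels whose squared bandwidth grows like $d$, under moment conditions. Such a bandwidth restores the dimension-free rate $n^{-1/2}$ under four moments, but not under fewer (Theorem~\ref{th:moments}).
\end{enumerate}

Section~\ref{sec:notations} fixes the notations and Section~\ref{sec:results} states the results. Appendix~\ref{sec:proofs} contains their proofs. These use the auxiliary lemmas of Appendix~\ref{sec:aux} and the classical results recalled in Appendix~\ref{sec:ext}.

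\section{Notations}\label{sec:notations}

This section defines $[d]$, $\asymp$, $\sim$, $\M(\X)$, $\P|_i$, $\hat\P_n$, $\|\cdot\|_{L_p}$, $\H_K$, $\mu_K$, $\MMD$, $C_K$, $\HSIC$, $\phi$, $\m$, $\lambda$, $G$ and $\Lambda_v$.

\paragraph{General:} Let $[d]=\{1,\dots,d\}$, where $d\ge2$ throughout. We write $a\asymp b$ if $a/b$ lies between two positive constants, and $a\sim b$ if $a/b\to1$. The letter $C$ without a subscript denotes a universal constant that may change from line to line.

\paragraph{Probability:} Let $\X_1,\dots,\X_d$ be measurable spaces, for example topological spaces with their Borel sets, and let $\X=\times_{i=1}^d\X_i$ carry the product sigma-algebra. The probability measures on $\X$ form $\M(\X)$. The $i$-th marginal of $\P\in\M(\X)$ is $\P|_i$, and $\delta_x$ is the Dirac measure at $x$. The observations $X_1,\dots,X_n$ are independent with law $\P$, and $\hat\P_n=\frac1n\sum_{j}\delta_{X_j}$. For a random element $\xi$ of a Hilbert space, $\|\xi\|_{L_p}=(\E\|\xi\|^p)^{1/p}$. Total variation distance and Kullback-Leibler divergence are $\TV$ and $\KL$. The Poisson and binomial laws are $\Poi(t)$ and $\Bin(n,p)$.

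\paragraph{Hilbert-Schmidt independence criterion:} Each $\X_i$ has a bounded measurable kernel $K_i$ with separable RKHS $\H_{K_i}$. The product kernel $K(x,y)=\prod_iK_i(x_i,y_i)$ has the RKHS $\H_K=\otimes_i\H_{K_i}$. With the mean embedding $\mu_K(\P)=\int K(\cdot,x)\,\d\P(x)$, let $\MMD(\P,\Q)=\|\mu_K(\P)-\mu_K(\Q)\|$. The centered cross-covariance operator and HSIC are
\[
C_K(\P)=\mu_K(\P)-\otimes_{i=1}^d\mu_{K_i}(\P|_i),\qquad \HSIC(\P)=\|C_K(\P)\|.
\]
We call the plug-in estimator $\HSIC(\hat\P_n)$ the V-statistic.

\paragraph{Marginal embeddings:} Equip the direct sum $\oplus_i\H_{K_i}$ with the norm $|v|=(\sum_i\|v_i\|^2)^{1/2}$, and let $\phi(x)=(K_i(\cdot,x_i))_{i=1}^d$. For $\P\in\M(\X)$ and $v\in\oplus_i\H_{K_i}$, define
\begin{align*}
\m(\P)&=\big(\mu_{K_i}(\P|_i)\big)_{i=1}^d, &
\lambda(\P)&=\frac12\sum_{i=1}^d\big(1-\|\mu_{K_i}(\P|_i)\|^2\big),\\
G(v)&=\otimes_{i=1}^d\, e^{(1-\|v_i\|^2)/2}v_i, &
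\Lambda_v(x)&=\frac12\sum_{i=1}^d\big(1-2v_i(x_i)+\|v_i\|^2\big).
\end{align*}

\section{Results}\label{sec:results}

We treat estimation in Section~\ref{sec:est}, testing in Section~\ref{sec:test} and growing bandwidths in Section~\ref{sec:band}. The minimax risks of interest are
\[
R_n=\inf_{\hat F_n}\sup_{\P\in\M(\X)}\big\|\hat F_n-\HSIC(\P)\big\|_{L_2},\qquad
R_n^{\rm op}=\inf_{\hat C_n}\sup_{\P\in\M(\X)}\big\|\hat C_n-C_K(\P)\big\|_{L_2}.
\]
The infima run over all estimators based on $X_1,\dots,X_n$. By Jensen's inequality, allowing randomized estimators does not change them. In asymptotic statements $n\to\infty$, and $d$, the spaces and the kernels may depend on $n$ arbitrarily.

\begin{assumption}\label{as:main}
The kernels are normalized, that is, $K_i(x,x)=1$ for all $x\in\X_i$ and $i\in[d]$. The effective number of components
\[
\Delta=\sum_{i=1}^d\Delta_i,\qquad \Delta_i=1-\inf_{x,y\in\X_i}K_i(x,y)\in[0,2],
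\]
is positive.
\end{assumption}

Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels on Euclidean spaces have $\Delta_i=1$ for every bandwidth. So does the discrete kernel on a set with at least two points. For these kernels $\Delta=d$. We do not assume any characteristic property. Kernels that are not normalized are covered in Remark~\ref{rem:est}.

All our results rest on the identity
\begin{align}\label{eq:factor}
C_K(\P)=\mu_K(\P)-e^{-\lambda(\P)}G\big(\m(\P)\big),
\end{align}
which is immediate from the definitions. The next lemma shows that, among the three factors on the right, only the scalar $e^{-\lambda(\P)}$ can cause an error that grows with $d$.

\begin{lemma}[Reduction to one scalar]\label{lem:reduction}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}[label=(\roman*)]
\item On $\{v:\max_i\|v_i\|\le1\}$, one has $\|G(v)\|\le1$ and $\|G(v)-G(w)\|\le\sqrt e\,|v-w|$.
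\item For each $\P\in\M(\X)$ there is a random element $W$ of $\H_K$ with $\|W\|_{L_2}\le2n^{-1/2}$ such that, for every real statistic $\hat\theta$,
\begin{align}\label{eq:reduction}
\mu_K(\hat\P_n)-\hat\theta\,G\big(\m(\hat\P_n)\big)-C_K(\P)=W-\big(\hat\theta-e^{-\lambda(\P)}\big)G\big(\m(\hat\P_n)\big).
\end{align}
\end{enumerate}
\end{lemma}

It is well known that tensoring \emph{unit} vectors is Lipschitz uniformly in $d$. On the product of the unit balls, the Lipschitz constant of $v\mapsto\otimes_iv_i$ is $\sqrt d$. The exponential weights in $G$ remove this factor.

\subsection{Estimation}\label{sec:est}

For $\gamma>0$, consider the one-parameter problem
\begin{align}\label{eq:r}
r(\gamma)=\inf_{f}\sup_{t\ge0}\big\|f(N)-e^{-\gamma t}\big\|_{L_2},\qquad N\text{ has law }\Poi(t).
\end{align}
By Lemma~\ref{lem:r}, $r$ is continuous and nondecreasing, $r(\gamma)\sim\sqrt{\gamma/(2e)}$ as $\gamma\to0$, and $r(\gamma)\to1/2$ as $\gamma\to\infty$. Our main theorem says that this function is the minimax risk of HSIC.

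\begin{theorem}[Minimax risk of $\HSIC$ and $C_K$]\label{th:est}
Let Assumption~\ref{as:main} hold. Then, for all $n\ge1$,
\[
r\Big(\frac\Delta n\Big)-\frac{80}{\sqrt n}\;\le\;R_n\;\le\;R_n^{\rm op}\;\le\;r\Big(\frac\Delta n\Big)+\frac{11}{\sqrt n}.
\]
\end{theorem}

\begin{corollary}[Regimes of estimation]\label{cor:est}
Let Assumption~\ref{as:main} hold. The following statements hold for $R_n$ and also for $R_n^{\rm op}$.
\begin{enumerate}[label=(\roman*)]
\item $R_n\to0$ if and only if $\Delta/n\to0$. If $\Delta/n\to\infty$, then $R_n\to1/2$.
\item If $\Delta\to\infty$, then $R_n\sim r(\Delta/n)$. If moreover $\Delta/n\to0$, then $R_n^2\sim\Delta/(2en)$.
\item If $\Delta_1\Delta_2\ge c_0>0$, then $R_n\asymp\min\big(1,\sqrt{\Delta/n}\big)$ for all $n\ge1$, with constants depending only on $c_0$.
\end{enumerate}
\end{corollary}

The V-statistic has an expansion that is uniform in the distribution, the kernels and $d$.

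\begin{theorem}[Exact optimality of the V-statistic]\label{th:vstat}
Let Assumption~\ref{as:main} hold, let $\P\in\M(\X)$, and put $\bar Y=\frac1n\sum_{j=1}^n\Lambda_{\m(\P)}(X_j)$. Then
\begin{align}\label{eq:expansion}
C_K(\hat\P_n)-C_K(\P)=\big(\bar Y-\E\bar Y\big)\,\big[\otimes_{i=1}^d\mu_{K_i}(\P|_i)\big]+E_n,\qquad
\|E_n\|_{L_2}\le C\Big(\frac1{\sqrt n}+\frac\Delta n\Big).
\end{align}
The first term on the right has $L_2$ norm at most $\sqrt{\Delta/(2en)}$. Hence, if $\Delta\to\infty$ and $\Delta/n\to0$, the worst-case risk of the V-statistic is $(1+o(1))R_n$.
\end{theorem}

\begin{remark}\label{rem:est}
We compare these results with earlier ones and describe their scope.
\begin{itemize}
\item \tb{Difference to known lower bounds.} The bounds of \citet{kalinke24} and \citet{cribeiro26} are multiples of $n^{-1/2}$ that do not grow with $d$. The latter work perturbs a product measure while preserving its marginals. No such construction can give more than $n^{-1/2}$, since HSIC can be estimated with this risk when the marginals are known. Our least favorable distributions contain a rare event, of probability about $1/(2\Delta)$ when $\Delta\ll n$, that moves all components at once. The event barely changes $\mu_K(\P)$, but it changes the embedding of the product of the marginals by a constant factor.

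\item \tb{Difference to elementary upper bounds.} A telescoping sum bounds the error of the V-statistic by $(d+1)/\sqrt n$. Spending $d$ observations on each draw from $\otimes_i\P|_i$ gives another estimator, with error of order $\sqrt{d/n}$. Neither argument gives $\Delta$, the constant, or the optimality of the V-statistic.

\item \tb{The optimal estimator.} It has the form $\|\mu_K(\hat\P_n)-\hat c\otimes_i\mu_{K_i}(\hat\P_n|_i)\|$ with a data-driven scalar $\hat c$, so it uses the same three kernel sums as the V-statistic, for which $\hat c=1$. Some modification is necessary. If $\Delta/n\to\infty$, Lemma~\ref{lem:path}(i) with $p=(n\Delta)^{-1/2}$ shows that the worst-case risk of the V-statistic is at least $1-o(1)$, whereas $R_n\to1/2$.

\item \tb{Other kernels.} Suppose only that $\max_xK_i(x,x)=1$. All our upper bounds hold with the same proofs. The lower bounds in terms of $\Delta$ in Theorems~\ref{th:est} and~\ref{th:test} hold with $\Delta/4$ in place of $\Delta$; see the paragraph after Lemma~\ref{lem:path}. Boundedness cannot be dropped without restricting $\P$. Suppose that $K_1$ is unbounded, $K_2$ is not constant and no $K_i$ is zero. Take $p=1/(2n)$ and points $x,y$ that differ only in the first two coordinates. Then $(1-p)\delta_x+p\delta_y$ can have arbitrarily large HSIC, while its $n$-fold product is within total variation $1/2$ of $\delta_x^n$. The minimax risk is then infinite.
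\end{itemize}
\end{remark}

\subsection{Independence Testing}\label{sec:test}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A possibly randomized test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $\P=\otimes_i\P|_i$. Its separation is the infimum of all $\rho\ge0$ such that it accepts with probability at most $\beta$ whenever $\HSIC(\P)>\rho$. The minimax separation $\rho_n^*$ is the infimum of the separations of all tests of level $\alpha$.

Our test supplements the V-statistic with a check for observations that are unusual in many coordinates at once. For $\varepsilon\in(0,\alpha)$, it rejects if
\begin{align}\label{eq:test}
n\HSIC^2(\hat\P_n)>\frac4\varepsilon
\qquad\text{or}\qquad
\frac1n\sum_{j=1}^n\Lambda_{\m(\hat\P_n)}(X_j)^2>\frac2\varepsilon\big(1+\lambda(\hat\P_n)\big)^2.
\end{align}
Otherwise it rejects with probability $\alpha-\varepsilon$, which uses up the remaining level.

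\begin{theorem}[Minimax separation]\label{th:test}
Let Assumption~\ref{as:main} hold. Then, for all $n\ge1$ and $0<\varepsilon<\min(\alpha,\beta/2)$,
\[
1-\Big(\frac{\beta}{1-\alpha}\Big)^{\Delta/n}-\frac3n\ln\frac{1-\alpha}\beta
\;\le\;\rho_n^*\;\le\;
1-\Big(\frac{\beta-2\varepsilon}{1-\alpha}\Big)^{\Delta/n}+\frac{C}{\varepsilon^3\sqrt n}.
\]
The test above has level $\alpha$, and its separation satisfies the upper bound.
\end{theorem}

\begin{corollary}[Regimes of testing]\label{cor:test}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta/\sqrt n\to\infty$, then $\rho_n^*\sim1-\big(\beta/(1-\alpha)\big)^{\Delta/n}$.
\item If $\Delta_1\Delta_2\ge c_0>0$, then $\rho_n^*\asymp\min\big(1,n^{-1/2}+\Delta/n\big)$ for all $n\ge1$, with constants depending only on $\alpha$, $\beta$ and $c_0$.
\end{enumerate}
\end{corollary}

The permutation test of \citet{pfister18} shuffles each of the $d$ columns of the sample by an independent uniform permutation and recomputes the V-statistic. This is repeated $B$ times. If $J$ of the recomputed values are at least the observed one, the test rejects when $(1+J)/(1+B)\le\alpha$. It has level $\alpha$ by exchangeability.

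\begin{theorem}[Rate optimality of the permutation test]\label{th:perm}
Let Assumption~\ref{as:main} hold and let $B\ge1/\alpha$. The separation of the permutation test is at most $C_{\alpha,\beta}(n^{-1/2}+\Delta/n)$, where $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$.
\end{theorem}

The gain over estimation depends on the null hypothesis being exact independence. Any positive tolerance destroys it.

\begin{proposition}[Tolerant testing is as hard as estimation]\label{prop:tolerant}
Let $K_i(x,y)=k_i(x-y)$ be kernels on Euclidean spaces, with $k_i(0)=1$ and $k_i$ vanishing at infinity, and let $2\le d\le n$. For every $h>0$ there are $\P_0,\P_1\in\M(\X)$ such that
\[
\HSIC(\P_0)\le h,\qquad \HSIC(\P_1)\ge\frac1{300}\sqrt{\frac dn},\qquad \TV(\P_0^n,\P_1^n)\le\frac13.
\]
\end{proposition}

\begin{remark}~
\begin{itemize}
\item \tb{Difference to known results on testing.} For two components, \citet{kim23} obtain the separation $n^{-1/2}$ in HSIC, and \citet{albert22} study separation in $L_2$ under Sobolev smoothness. The theory of \citet{pfister18} keeps $d$ fixed. \citet{laumann26} observe that the calibration of a particular centered statistic fails once $d$ exceeds $\sqrt n$. The transition in Corollary~\ref{cor:test} concerns the power of every test.
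\item \tb{Why a variance bound is not enough.} At the separation in Theorem~\ref{th:perm}, the fluctuations of the V-statistic can be much larger than $\HSIC(\P)$. The proof uses anti-concentration: a statistic that fluctuates this much is unlikely to fall in the narrow acceptance region.
\end{itemize}
\end{remark}

\subsection{Growing Bandwidths}\label{sec:band}

A common response to high dimension is to let the squared bandwidth grow like $d$. On unrestricted data this changes nothing, since $\Delta$ is still $d$. Under moment conditions, Lemma~\ref{lem:reduction} gives the following answer.

\begin{theorem}[Minimax rate under moment conditions]\label{th:moments}
Let $\X_i=\R$, $K_i(x,y)=e^{-(x-y)^2/d}$ and $q\in[2,4]$. Restrict the suprema defining $R_n$ and $R_n^{\rm op}$ to those $\P$ with $\max_i\int|x_i|^q\,\d\P(x)\le1$. Then, with universal constants and for all $n\ge1$ and $d\ge2$,
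\[
R_n\asymp R_n^{\rm op}\asymp\min\Big(\frac{d^{1-q/4}}{\sqrt n},\;n^{-(1-2/q)}\Big).
\]
\end{theorem}

For $q=4$ the rate is $n^{-1/2}$. For $q=2$ it is $\min(1,\sqrt{d/n})$, as without any moment condition.

\appendix

\section{Proofs}\label{sec:proofs}

Throughout, $\gamma=\Delta/n$. For a given $\P$ we abbreviate
\[
\m=\m(\P),\quad\hat\m=\m(\hat\P_n),\quad\lambda=\lambda(\P),\quad\hat\lambda=\lambda(\hat\P_n),\quad
Y_j=\Lambda_\m(X_j),\quad Z=\tfrac12|\hat\m-\m|^2.
\]
Lemma~\ref{lem:Lambda}, applied to $\P$ and to $\hat\P_n$, gives
\begin{align}\label{eq:basic}
0\le Y_j\le\Delta,\qquad\E Y_j=\lambda,\qquad\Var\bar Y\le\gamma\lambda,\qquad
0\le\hat\lambda=\bar Y-Z,\qquad\E Z\le\lambda/n.
\end{align}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\tb{Part (i).} Write $v_i=\|v_i\|u_i$ with a unit vector $u_i$. Put $t_i=1-\|v_i\|^2\in[0,1]$ and $a_i=(1-t_i)e^{t_i}\in[0,1]$. Then $\|G(v)\|^2=\prod_ia_i\le1$.

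The domain is convex, so it suffices to bound the derivative $DG(v)$. Decompose a direction $h$ as $h_i=\alpha_iu_i+h_i^\perp$ with $h_i^\perp\perp u_i$. The $i$-th factor of $G$ equals $\sqrt{a_i}\,u_i$, and its derivative in direction $h_i$ is $e^{t_i/2}(t_i\alpha_iu_i+h_i^\perp)$. With $w_i=(e^{t_i}\prod_{j\ne i}a_j)^{1/2}\le\sqrt e$, we get
\[
DG(v)h=\Big(\sum_iw_it_i\alpha_i\Big)u_1\otimes\dots\otimes u_d+\sum_iw_i\,u_1\otimes\dots\otimes h_i^\perp\otimes\dots\otimes u_d.
\]
These $d+1$ tensors are pairwise orthogonal. Moreover,
\[
1-a_i=\int_0^{t_i}se^s\,\d s=t_i^2e^{t_i}\int_0^1ze^{-t_i(1-z)}\,\d z\ge t_i^2e^{t_i}\int_0^1ze^{z-1}\,\d z=\frac{t_i^2e^{t_i}}e.
\]
Hence $\sum_iw_i^2t_i^2\le e\sum_i(1-a_i)\prod_{j\ne i}a_j\le e$, because the last sum is the probability that exactly one of $d$ independent events occurs. By the Cauchy-Schwarz inequality,
\[
\|DG(v)h\|^2\le e\sum_i\alpha_i^2+e\sum_i\|h_i^\perp\|^2=e|h|^2.
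\]

\tb{Part (ii).} By \eqref{eq:factor}, the identity \eqref{eq:reduction} holds with
\[
W=\mu_K(\hat\P_n)-\mu_K(\P)-e^{-\lambda}\big(G(\hat\m)-G(\m)\big).
\]
Its size is
\[
\|W\|_{L_2}\jover a\le n^{-1/2}+e^{-\lambda}\sqrt{2e\,\E Z}\jover b\le n^{-1/2}\Big(1+\sqrt{e\cdot2\lambda e^{-2\lambda}}\Big)\jover c\le2n^{-1/2}.
\]
Here (a) uses $K(x,x)\le1$ and part (i), (b) uses \eqref{eq:basic}, and (c) uses $ze^{-z}\le1/e$.

\subsection{Proof of Theorem~\ref{th:est}}

The reverse triangle inequality gives $R_n\le R_n^{\rm op}$. For the other two inequalities, we turn an estimator for one problem into an estimator for the other.

\tb{Lower bound.} Take $x,y\in\X$ with $D=\sum_i(1-K_i(x_i,y_i))>0$. Let $\P_p$, $p(s)$ and $\psi$ be as in Lemma~\ref{lem:path}. Let $\hat F_n$ be an estimator of HSIC with worst-case risk $R$.

Suppose that we observe $N$ with law $\Poi(t)$, and put $s=t/n$. Throw $N$ balls uniformly into $n$ cells. The cell counts are independent $\Poi(s)$ variables, and each is odd with probability $p(s)=(1-e^{-2s})/2$. Set $X_j=y$ if the $j$-th count is odd, and $X_j=x$ otherwise. This produces a sample from $\P_{p(s)}$ without knowledge of $t$. Since $e^{-Ds}=1-\HSIC(\P_{p(s)})+\psi(s)$,
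\[
\big\|1-\hat F_n+\psi(N/n)-e^{-(D/n)t}\big\|_{L_2}
\jover a\le R+\frac{80}{\sqrt n}\big\|\sqrt N-\sqrt t\big\|_{L_2}
\jover b\le R+\frac{80}{\sqrt n}.
\]
Step (a) is Lemma~\ref{lem:path}(ii). Step (b) follows from $(\sqrt N-\sqrt t)^2\le(N-t)^2/t$, and is trivial for $t=0$. Thus $r(D/n)\le R_n+80n^{-1/2}$. Now let $D\to\Delta$ and use the continuity of $r$.

\tb{Upper bound.} For $n\le2$ the zero estimator suffices, since $\|C_K(\P)\|\le2$. Let $n\ge3$ and $r=r(\gamma)\in(0,1/2]$. Put
\[
k=\big\lfloor\min(\sqrt n/r,\,n/3)\big\rfloor\ge1,\qquad n'=n-k.
\]
Let $v=\m(\hat\P_k)$ be computed from the first $k$ observations. For each $j>k$, toss a coin with success probability $\Lambda_v(X_j)/\Delta\in[0,1]$, and let $N$ count the successes. By Lemma~\ref{lem:Lambda}, the law of $N$ given $v$ is $\Bin(n',\lambda_v/\Delta)$, where $\lambda_v=\lambda+\frac12|v-\m|^2$. The same lemma gives
\[
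\E|e^{-\lambda}-e^{-\lambda_v}|\le e^{-\lambda}\,\tfrac12\E|v-\m|^2\le\frac{\lambda e^{-\lambda}}k\le\frac1{ek}.
\]
Let $\hat\theta=g(N)\in[0,1]$, with $g$ from Lemma~\ref{lem:binomial}. Then
\begin{align*}
\E(\hat\theta-e^{-\lambda})^2
&\jover a\le\E(\hat\theta-e^{-\lambda_v})^2+\frac2{ek}
\jover b\le r^2\Big(\frac n{n'}\Big)^2\sqrt{\frac{n'}{n'-k}}+\frac5k\\
&\jover c\le r^2\Big(1+\frac{7k}n\Big)+\frac5k
\jover d\le r^2+\frac{17r}{\sqrt n}+\frac{30}n\le\Big(r+\frac9{\sqrt n}\Big)^2.
\end{align*}
In (a), all three numbers lie in $[0,1]$. Step (b) uses Lemma~\ref{lem:binomial} and the bound $r(\Delta/n')\le(n/n')r$ from Lemma~\ref{lem:r}. For (c), the convex function $(1-z)^{-3/2}(1-2z)^{-1/2}$ is at most $1+7z$ at $z=0$ and $z=1/3$, hence also at $z=k/n$. Step (d) uses $\frac12\min(\sqrt n/r,n/3)\le k\le\sqrt n/r$.

By Lemma~\ref{lem:reduction}, the estimator $\mu_K(\hat\P_n)-\hat\theta G(\hat\m)$ has risk at most $r+11n^{-1/2}$.

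\subsection{Proof of Corollary~\ref{cor:est}}

By Lemma~\ref{lem:r}, $r(\Delta/n)\asymp\min(1,\sqrt{\Delta/n})$. In particular, $\sqrt n\,r(\Delta/n)\to\infty$ when $n,\Delta\to\infty$. Parts (i) and (ii) now follow from Theorem~\ref{th:est} and the two limits of $r$.

For (iii), the inequality $\Delta\ge2\sqrt{c_0}$ absorbs the term $11n^{-1/2}$ in the upper bound. Lemma~\ref{lem:pair} with $\eta=(2n)^{-1/2}$ and Theorem~\ref{th:lecam} give $R_n\ge\sqrt{c_0/n}/12$. Therefore $r(\Delta/n)\le R_n+80n^{-1/2}\le(1+960/\sqrt{c_0})R_n$.

\subsection{Proof of Theorem~\ref{th:vstat}}

Put $S=e^{-\lambda}(\bar Y-\lambda)$. The leading term of \eqref{eq:expansion} is $S\,G(\m)$, and \eqref{eq:basic} gives $\E S^2\le\gamma\lambda e^{-2\lambda}\le\gamma/(2e)$. If $\gamma>1$, then $\|E_n\|_{L_2}\le4+\sqrt\gamma\le5\gamma$. So assume $\gamma\le1$.

Let $T=e^{-\hat\lambda}-e^{-\lambda}$. Taking $\hat\theta=e^{-\hat\lambda}$ in \eqref{eq:reduction} gives
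\[
E_n=W-(T+S)G(\hat\m)+S\big(G(\hat\m)-G(\m)\big).
\]
The summands of $\bar Y-\lambda$ are bounded by $\gamma$, and those of $\hat\m-\m$ by $\sqrt{2\Delta}/n$. Hence Theorem~\ref{th:moment-ineq} and \eqref{eq:basic} imply
\[
\|\bar Y-\lambda\|_{L_4}^2\le C\gamma(1+\lambda),\qquad\|Z\|_{L_4}\le C(1+\lambda)/n.
\]
Lemma~\ref{lem:exp}(ii) and $\hat\lambda=\bar Y-Z$ give $|T+S|\le(\hat\lambda-\lambda)^2/\max(1,\lambda^2)+e^{-\lambda}Z$. Therefore
\[
\|T+S\|_{L_2}\le C\,\frac{\gamma(1+\lambda)+(1+\lambda)^2/n^2}{\max(1,\lambda^2)}+Ce^{-\lambda}\frac{1+\lambda}n\le C\Big(\gamma+\frac1n\Big).
\]
By Lemma~\ref{lem:reduction}(i) and H\"older's inequality,
\[
\big\|S\big(G(\hat\m)-G(\m)\big)\big\|_{L_2}\le e^{-\lambda}\|\bar Y-\lambda\|_{L_4}\big(2e\|Z\|_{L_2}\big)^{1/2}\le Ce^{-\lambda}\frac{1+\lambda}{\sqrt n}\le\frac C{\sqrt n}.
\]
Together with $\|W\|_{L_2}\le2n^{-1/2}$, this proves \eqref{eq:expansion}. If $\Delta\to\infty$ and $\gamma\to0$, then $n^{-1/2}+\gamma=o(\sqrt\gamma)$, so the last claim follows from Corollary~\ref{cor:est}(ii).

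\subsection{Proof of Theorem~\ref{th:test}}

\tb{Lower bound.} Let $\ell=\ln((1-\alpha)/\beta)$. We may assume $\ell/n\le1/3$, since the bound is negative otherwise. Let $\P_p$ and $D$ be as in Lemma~\ref{lem:path}, with $p<p_*=1-e^{-\ell/n}$.

The measure $\delta_x$ is a product measure, and $\P_p^n\ge(1-p)^n\delta_x^n$. So under $\P_p$, every test of level $\alpha$ accepts with probability at least $(1-p)^n(1-\alpha)>\beta$. Hence $\rho_n^*\ge\HSIC(\P_p)$. Let $p\uparrow p_*$ and $D\to\Delta$ in Lemma~\ref{lem:path}(i). This gives
\[
\rho_n^*\ge1-e^{-p_*\Delta}-2p_*\ge1-e^{-\ell\gamma}-\frac\ell{2n}-\frac{2\ell}n.
\]
The second step uses $\frac\ell n(1-\frac\ell{2n})\le p_*\le\frac\ell n$ and Lemma~\ref{lem:exp}(i).

\tb{Level of the test.} Under a product measure, shuffling the columns does not change the law of the sample. By Lemma~\ref{lem:shuffle} and Markov's inequality, each event in \eqref{eq:test} has probability at most $\varepsilon/2$. The level is therefore at most $\varepsilon+(\alpha-\varepsilon)=\alpha$.

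\tb{Power of the test.} Fix $\P$ and $\eta>0$, and put $b=5/\varepsilon$. Let $\mathcal A$ be the event that neither inequality in \eqref{eq:test} holds. We claim that
\begin{align}\label{eq:claim}
\HSIC(\P)>1-e^{-\eta}+\frac{19b^3}{\sqrt n}\quad\Longrightarrow\quad\P^n(\mathcal A)\le e^{-\eta/\gamma}+\varepsilon.
\end{align}
By Markov's inequality, outside an event of probability $3/b$ we have
\begin{align}\label{eq:good}
\|W\|\le2bn^{-1/2},\qquad Z\le b\lambda/n,\qquad\hat\lambda\le b\lambda.
\end{align}
Lemma~\ref{lem:Lambda}(iii) gives $Y_j\le2\Lambda_{\hat\m}(X_j)+2Z$. Thus, when $\mathcal A$ and \eqref{eq:good} hold,
\[
\Big(\frac1n\sum_jY_j^2\Big)^{1/2}\le2b(1+b\lambda)+2b\lambda\le4b^2(1+\lambda)\eqqcolon V.
\]
Apply Lemma~\ref{lem:mean} with this deterministic $V$, and note that $2e^{1/4-b}\le2/b$. Recall that $\hat\lambda=\bar Y-Z$. We conclude that on $\mathcal A$, outside an event of total probability at most $e^{-\eta/\gamma}+\varepsilon$, both \eqref{eq:good} and
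\[
-\zeta(1+\lambda)\le\lambda-\hat\lambda\le\eta+\zeta(1+\lambda),\qquad\zeta=9b^3n^{-1/2},
\]
hold. If $\hat\lambda\ge\lambda$, Lemma~\ref{lem:exp}(i) then gives $|e^{-\hat\lambda}-e^{-\lambda}|\le2\zeta$. If $\hat\lambda<\lambda$, it gives
\[
e^{-\hat\lambda}-e^{-\lambda}\le e^{-\hat\lambda}(1-e^{-\eta})+\big(e^{-\hat\lambda-\eta}-e^{-\lambda}\big)_+\le1-e^{-\eta}+2\zeta.
\]
In both cases, \eqref{eq:reduction} with $\hat\theta=e^{-\hat\lambda}$ yields
\[
\HSIC(\P)\le\HSIC(\hat\P_n)+\|W\|+|e^{-\hat\lambda}-e^{-\lambda}|\le1-e^{-\eta}+\frac{3b+18b^3}{\sqrt n}.
\]
This contradicts the premise of \eqref{eq:claim}. So $\mathcal A$ is contained in the exceptional event, which proves \eqref{eq:claim}.

Under that premise, the test accepts with probability at most
\[
(1-\alpha+\varepsilon)(e^{-\eta/\gamma}+\varepsilon)\le(1-\alpha)e^{-\eta/\gamma}+2\varepsilon.
\]
The right side equals $\beta$ for $\eta=\gamma\ln\big((1-\alpha)/(\beta-2\varepsilon)\big)$, which gives the upper bound.

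\subsection{Proof of Corollary~\ref{cor:test}}

Let $\ell=\ln((1-\alpha)/\beta)$ and $\ell_\varepsilon=\ln((1-\alpha)/(\beta-2\varepsilon))$. By concavity, $1-e^{-\ell_\varepsilon\gamma}\le(\ell_\varepsilon/\ell)(1-e^{-\ell\gamma})$. Also $1-e^{-\ell\gamma}\asymp\min(1,\gamma)$.

In (i), $n^{-1/2}=o(\min(1,\gamma))$. The claim follows from Theorem~\ref{th:test} by letting first $n\to\infty$ and then $\varepsilon\to0$.

In (ii), the upper bound follows by fixing $\varepsilon$. Lemma~\ref{lem:pair} with $\eta=(1-\alpha-\beta)n^{-1/2}$ gives two sample laws at total variation less than $1-\alpha-\beta$. Hence $\rho_n^*\ge(1-\alpha-\beta)\sqrt{c_0/n}/2$. This supplies the term $n^{-1/2}$ and absorbs the term $3\ell/n$ in Theorem~\ref{th:test}.

\subsection{Proof of Theorem~\ref{th:perm}}

Let $\rho=\HSIC(\P)$, $\omega=n^{-1/2}+\gamma$ and $c_1=\sqrt{12/(\alpha\beta)}$. We cover the acceptance event by three events of probability at most $\beta/3$ each.

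\tb{Large statistic.} Acceptance requires $J\ge\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$. Given a sample with $\HSIC(\hat\P_n)>c_1n^{-1/2}$, Lemma~\ref{lem:shuffle} bounds the conditional mean of $J$ by $2B/c_1^2$. The conditional probability of acceptance is then at most $4/(\alpha c_1^2)=\beta/3$.

\tb{Large remainder.} By Theorem~\ref{th:vstat}, there is $c_2$, depending only on $\beta$, such that $\|E_n\|>c_2\omega$ has probability at most $\beta/3$.

\tb{Cancellation.} Suppose that $\HSIC(\hat\P_n)\le c_1n^{-1/2}$ and $\|E_n\|\le c_2\omega$. Then \eqref{eq:expansion} implies
\[
\big||U|-\rho\big|\le w,\qquad\text{where }U=(\bar Y-\lambda)\prod_i\|\mu_{K_i}(\P|_i)\|\text{ and }w=(c_1+c_2)\omega\ge\gamma.
\]
The variable $U$ is a sum of i.i.d.\ centered terms bounded by $\gamma$. Let $\sigma^2$ be its variance, and suppose $\rho\ge2w$. Chebyshev's inequality bounds the probability of the displayed event by $4\sigma^2/\rho^2$. If $\sigma>0$, Theorem~\ref{th:be} bounds it also by $4w/(\sigma\sqrt{2\pi})+4\gamma/\sigma\le6w/\sigma$. The smaller of the two bounds is at most
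\[
(4\sigma^2/\rho^2)^{1/3}(6w/\sigma)^{2/3}\le6(w/\rho)^{2/3}.
\]
This is at most $\beta/3$ once $\rho\ge(18/\beta)^{3/2}w$.

\subsection{Proof of Proposition~\ref{prop:tolerant}}

Define a random set $I\subseteq[d]$ as follows. With probability $p$, let $I=[d]$. Otherwise, let $I$ be empty with probability $a$, and a uniformly chosen singleton with probability $1-a$. Give the components in $I$ independent centered Gaussian values with covariance $\sigma^2$ times the identity, and set the others to zero. Call the resulting law $\P_{a,p}$.

The kernels vanish at infinity, so the embeddings of these Gaussians tend to zero as $\sigma\to\infty$. Hence $\HSIC(\P_{a,p})\to|f(a,p)|$, where
\[
f(a,p)=(1-p)\Big[a-(1-p)^{d-1}\Big(1-\frac{1-a}d\Big)^d\Big].
\]
Let $p_0=1/(2d)$. Since $f(0,p_0)<0<f(1,p_0)$, there is $a\in(0,1)$ with $f(a,p_0)=0$. It satisfies $a\ge(1-p_0)^{d-1}(1-1/d)^d\ge1/8$. Let $\xi=1/(4\sqrt{dn})$ and $p_1=p_0+\xi\le1/2$. Then
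\[
f(a,p_1)=(1-p_1)\,a\Big[1-\Big(\frac{1-p_1}{1-p_0}\Big)^{d-1}\Big]\ge\frac{1-e^{-(d-1)\xi}}{16}\ge\frac1{256}\sqrt{\frac dn}.
\]
For large $\sigma$, the laws $\P_0=\P_{a,p_0}$ and $\P_1=\P_{a,p_1}$ therefore have the required values of HSIC. By data processing, $\KL(\P_1^n\|\P_0^n)\le n\xi^2/(p_0(1-p_0))\le1/6$. Pinsker's inequality gives $\TV(\P_0^n,\P_1^n)\le1/3$.

\subsection{Proof of Theorem~\ref{th:moments}}

Let $\tau=\min(d,n^{2/q})\ge1$. The claimed rate equals $a_n=\tau^{1-q/4}n^{-1/2}\ge n^{-1/2}$.

\tb{Upper bound.} Take $v=\phi(0)$. Then $\Lambda_v(x)\le\min(d,\frac1d\sum_ix_i^2)$, so $\E\Lambda_v(X_1)^{q/2}\le1$ by Jensen's inequality. By Lemma~\ref{lem:Lambda}, $\lambda=A_1-A_2$, where $A_1=\E\Lambda_v(X_1)$ and $A_2=\frac12|v-\m|^2$. All three numbers lie in $[0,1]$.

The estimator $\hat A_1=\frac1n\sum_j\min(\Lambda_v(X_j),\tau)$ has variance at most $\tau^{2-q/2}/n=a_n^2$. Its bias is zero if $\tau=d$, and at most $\tau^{1-q/2}=a_n$ otherwise. The estimator $\hat A_2=\min(1,\frac12|v-\hat\m|^2)$ is $\sqrt2$-Lipschitz in $\hat\m$, so its $L_2$ error is at most $2n^{-1/2}$ by \eqref{eq:basic}. Lemma~\ref{lem:reduction} with $\hat\theta=\exp(-(\hat A_1-\hat A_2)_+)$ gives $R_n^{\rm op}\le6a_n$.

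\tb{Lower bound.} First apply Lemma~\ref{lem:path} with $x=0$ and $y=(\sqrt\tau,\dots,\sqrt\tau)$. Then $D=d(1-e^{-\tau/d})\in[\tau/2,\tau]$. Let $s_0=\tau^{-q/2}\ge1/n$ and $\sqrt{s_1}=\sqrt{s_0}-1/(2\sqrt n)$. Since $p(s)\le s$, both $\P_{p(s_0)}$ and $\P_{p(s_1)}$ satisfy the moment condition.

Their samples can be generated from $\Poi(ns_0)$ and $\Poi(ns_1)$, as in the proof of Theorem~\ref{th:est}. These Poisson laws have Hellinger affinity $e^{-1/8}$, so their total variation is at most $(1-e^{-1/4})^{1/2}\le1/2$. Since $Ds_0\le1$, Lemma~\ref{lem:path}(ii) shows that the two values of HSIC differ by at least
\[
e^{-1}D(s_0-s_1)-40n^{-1/2}\ge a_n/(4e)-40n^{-1/2}.
\]
By Theorem~\ref{th:lecam}, $4R_n\ge a_n/(4e)-40n^{-1/2}$. It remains to show that $R_n\ge n^{-1/2}/C$.

For this, take $y=(1,\dots,1)$, so that every $\P_p$ satisfies the moment condition. HSIC vanishes at $p=0$. Direct calculation and the monotonicity of power means give
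\[
\HSIC^2(\P_{1/2})=\frac{1+e^{-1}}2-\Big(\frac{1+e^{-1/d}}2\Big)^d\ge\frac{(1-e^{-1/2})^2}4\ge\frac1{36}.
\]
Write $p=\sin^2\vartheta$, and divide $\vartheta\in[0,\pi/4]$ into $\lceil2\sqrt n\rceil$ steps of equal length $h$. Neighboring sample laws have Hellinger affinity $\cos^nh$, hence total variation at most $h\sqrt n\le1/2$. In some step, HSIC changes by at least $1/(18\sqrt n)$. Theorem~\ref{th:lecam} completes the proof.

\section{Auxiliary Results}\label{sec:aux}

Lemmas~\ref{lem:Lambda} and~\ref{lem:exp} collect elementary facts. Lemmas~\ref{lem:r} and~\ref{lem:binomial} concern the Poisson problem and its binomial counterpart. Lemmas~\ref{lem:path} and~\ref{lem:pair} compute HSIC for the adversarial distributions. Lemmas~\ref{lem:shuffle} and~\ref{lem:mean} control the level and the power of the tests.

\begin{lemmaA}[Properties of $\Lambda_v$]\label{lem:Lambda}
Let $\P,\Q\in\M(\X)$ and $v,w\in\oplus_i\H_{K_i}$.
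\begin{enumerate}[label=(\roman*)]
\item If $v=\m(\Q)$, the $i$-th term $\frac12(1-2v_i(x_i)+\|v_i\|^2)$ of $\Lambda_v(x)$ lies in $[0,\Delta_i]$, and $\frac12|\phi(x)-v|^2\le\Lambda_v(x)\le\Delta$.
\item $\int\Lambda_v\,\d\P=\lambda(\P)+\frac12|v-\m(\P)|^2$.
\item $\Lambda_v\le2\Lambda_w+|v-w|^2$.
\item $\frac12\E|\m(\hat\P_n)-\m(\P)|^2\le\lambda(\P)/n$.
\end{enumerate}
\end{lemmaA}
\begin{proof}
The $i$-th term equals $\frac12\|K_i(\cdot,x_i)-v_i\|^2+\frac12(1-K_i(x_i,x_i))$. This gives (iii) and the lower bounds in (i). For $v=\m(\Q)$, the term is at most $1-v_i(x_i)\le\Delta_i$. Part (ii) follows from $\int v_i\,\d\P|_i=\langle v_i,\mu_{K_i}(\P|_i)\rangle$. The left side of (iv) equals $\frac1{2n}\E|\phi(X_1)-\m(\P)|^2$, so (iv) follows from (i) and (ii).
\end{proof}

\begin{lemmaA}[Increments of the exponential]\label{lem:exp}
For $a,b\ge0$,
\[
\text{(i)}\ \ |e^{-a}-e^{-b}|\le\frac{|a-b|}{\max(1,a,b)},\qquad
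\text{(ii)}\ \ \big|e^{-a}-e^{-b}+e^{-b}(a-b)\big|\le\frac{(a-b)^2}{\max(1,b^2)}.
\]
\end{lemmaA}
\begin{proof}
The left sides equal $|a-b|\int_0^1e^{-zb-(1-z)a}\d z$ and $(a-b)^2\int_0^1ze^{-zb-(1-z)a}\d z$. Dropping $a$ bounds the integrals by $\min(1,1/b)$ and $\min(1,1/b^2)$. The first integral is symmetric in $a$ and $b$.
\end{proof}

\begin{lemmaA}[The Poisson problem]\label{lem:r}
The infimum in \eqref{eq:r} is attained by some $f$ with values in $[0,1]$. For $c\ge1$ one has $r(\gamma)\le r(c\gamma)\le c\,r(\gamma)$, so $r$ is continuous. Further, $0<r\le1/2$, $r(\gamma)\to1/2$ as $\gamma\to\infty$, and $r(\gamma)^2\sim\gamma/(2e)$ as $\gamma\to0$. Consequently $r(\gamma)\asymp\min(1,\sqrt\gamma)$.
\end{lemmaA}
\begin{proof}
Clipping $f$ to $[0,1]$ does not increase its risk. The clipped functions form a compact set under pointwise convergence, and the worst-case risk is lower semicontinuous on it. So the infimum is attained.

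Thinning $N$ with retention probability $1/c$ gives $r(\gamma)\le r(c\gamma)$. The map $z\mapsto z^c$ is $c$-Lipschitz on $[0,1]$, which gives $r(c\gamma)\le c\,r(\gamma)$.

The constant estimator $1/2$ shows that $r\le1/2$. Comparing the parameters $0$ and $t$ on the event $N=0$ gives $r(\gamma)\ge e^{-t/2}(1-e^{-\gamma t})/2>0$. For $t=\gamma^{-1/2}$, this tends to $1/2$ as $\gamma\to\infty$.

Finally, write $\lambda=\gamma t$ and let $\gamma<1$. The estimator $(1-\gamma)^N$ is unbiased for $e^{-\lambda}$, and its variance is
\[
e^{-2\lambda}(e^{\gamma\lambda}-1)\le\gamma\lambda e^{-(2-\gamma)\lambda}\le\frac\gamma{(2-\gamma)e}.
\]
Conversely, the Fisher information about $\lambda$ is $1/(\gamma\lambda)$. Apply Theorem~\ref{th:vt} with a fixed prior on $[\frac12-h,\frac12+h]$. It gives $\liminf_{\gamma\to0}r(\gamma)^2/\gamma\ge(\frac12-h)e^{-1-2h}$. Now let $h\to0$.
\end{proof}

\begin{lemmaA}[From Poisson to binomial counts]\label{lem:binomial}
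For integers $1\le k<n'$ there is a function $g$ with values in $[0,1]$ such that, for all $p\in[0,1]$ and $N$ with law $\Bin(n',p)$,
\[
\E\big(g(N)-e^{-\Delta p}\big)^2\le r(\Delta/n')^2\sqrt{\frac{n'}{n'-k}}+\frac4k.
\]
\end{lemmaA}
\begin{proof}
Let $f$ attain $r(\Delta/n')$. Set $g(j)=f(j)$ for $j\le k$, and $g(j)=e^{-\Delta j/n'}$ for $j>k$. Put $t=n'p$. For $j\le k$, the ratio of the $\Bin(n',p)$ and $\Poi(t)$ probabilities of $j$ is
\[
\frac{n'!\,(1-p)^{n'-j}e^{n'p}}{(n'-j)!\,(n')^j}\le\frac{n'!\,(e/n')^{n'}}{(n'-j)!\,\big(e/(n'-j)\big)^{n'-j}}\le\sqrt{\frac{n'}{n'-j}}.
\]
The first step maximizes over $p$, the maximum being at $p=j/n'$. The second holds because Stirling's ratio $l!\,e^ll^{-l-1/2}$ decreases in $l\ge1$. This bounds the contribution of $N\le k$ by the first term of the claim.

On $N>k$, Lemma~\ref{lem:exp}(i) gives
\[
|g(N)-e^{-\Delta p}|\le\frac{|N-t|}{\max(N,t)}\le\frac{2|\sqrt N-\sqrt t|}{\sqrt k}.
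\]
Since $\Var N\le t$, we have $\E(\sqrt N-\sqrt t)^2\le1$. This gives the second term.
\end{proof}

\begin{lemmaA}[HSIC under a rare common event]\label{lem:path}
Let $x,y\in\X$, with $K_i(x_i,x_i)=1$ for all $i$. Put $D_i=1-K_i(x_i,y_i)$, assume $D=\sum_iD_i>0$, and let $\P_p=(1-p)\delta_x+p\delta_y$.
\begin{enumerate}[label=(\roman*)]
\item For $p\le1/2$, one has $\HSIC(\P_p)\ge1-e^{-pD}-2p$.
\item Let $p(s)=(1-e^{-2s})/2$ and $\psi(s)=\HSIC(\P_{p(s)})-(1-e^{-Ds})$. Then $|\psi(s)-\psi(s')|\le80|\sqrt s-\sqrt{s'}|$ for all $s,s'\ge0$.
\end{enumerate}
\end{lemmaA}
\begin{proof}
Let $u=K(\cdot,x)=G(\phi(x))$, which is a unit vector. Part (i) follows from
\[
\langle C_K(\P_p),u\rangle=1-p+pK(x,y)-\prod_i(1-pD_i).
\]

For (ii), regard $p$, $\m=\m(\P_p)$ and $\lambda=\lambda(\P_p)$ as functions of $s$, and denote derivatives by dots. Put $a=1-e^{-Ds}$ and $z=pD$. By \eqref{eq:factor},
\begin{align}\label{eq:Gamma}
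\Gamma\coloneqq C_K(\P_p)-au=p\big(K(\cdot,y)-u\big)+(e^{-Ds}-e^{-\lambda})u-e^{-\lambda}\big(G(\m)-u\big).
\end{align}

\tb{Preliminary bounds.} We have $\dot p=1-2p=e^{-2s}$ and $p=e^{-s}\sinh s\ge se^{-s}$. Hence $\dot p\le p^2/s^2$. Since $\dot p\le1$, also $\dot p\le\dot p^{1/4}\le\sqrt{p/s}$.

Let $D'=\frac12|\phi(x)-\phi(y)|^2\le D$. Lemma~\ref{lem:Lambda}(ii) with $v=\phi(x)$ gives $\lambda=pD-p^2D'$. Therefore
\[
\lambda\ge\frac z2,\qquad De^{-4s}\le\dot\lambda\le D\dot p,\qquad0\le D-\dot\lambda\le2D\sqrt s,\qquad0\le Ds-\lambda\le\frac43Ds^{3/2}.
\]

\tb{The derivative of $\Gamma$.} The derivative of the first term in \eqref{eq:Gamma} has norm at most $2e^{-2s}\le s^{-1/2}$. The derivative of $e^{-Ds}-e^{-\lambda}$ is the difference of the two nonnegative numbers
\[
\dot\lambda(e^{-\lambda}-e^{-Ds})\le\frac43z^2e^{-z/2}s^{-1/2}\le3s^{-1/2},\qquad
(D-\dot\lambda)e^{-Ds}\le2Dse^{-Ds}s^{-1/2}\le s^{-1/2}.
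\]
By Lemma~\ref{lem:reduction}(i), the derivative of the third term has norm at most
\[
e^{-\lambda}\sqrt{2eD}\,(\dot\lambda p+\dot p)\le\sqrt{2ez}\,(1+z)e^{-z/2}s^{-1/2}\le4s^{-1/2}.
\]
The last function of $z$ is largest at $z=1+\sqrt2$. In total, $\|\dot\Gamma\|\le8s^{-1/2}$. Since $\Gamma(0)=0$, it follows that $\|\Gamma\|\le16\sqrt s$.

\tb{The derivative of $\psi$.} The function $\psi=\|au+\Gamma\|-a$ is locally Lipschitz. For almost every $s$, we have $\dot\psi=\langle w,\dot au+\dot\Gamma\rangle-\dot a$, where $w$ is the unit vector in the direction of $au+\Gamma$. Where $au+\Gamma=0$ we may take $w=u$, because the derivative of $au+\Gamma$ vanishes almost everywhere on its zero set. In both cases $\|w-u\|\le2\|\Gamma\|/a$. Also $\dot a/a=D/(e^{Ds}-1)\le1/s$. Hence
\[
|\dot\psi|\le\|\dot\Gamma\|+2\|\Gamma\|/s\le40s^{-1/2}.
\]
Integration proves (ii).
\end{proof}

For normalized kernels, $D$ can be made arbitrarily close to $\Delta$. If only $\max_xK_i(x,x)=1$, choose each $x_i$ as a maximizer. Expanding $\|K_i(\cdot,y)+K_i(\cdot,y')-2K_i(\cdot,x_i)\|^2\ge0$ gives
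\[
1-K_i(y,y')\le2\big(1-K_i(x_i,y)\big)+2\big(1-K_i(x_i,y')\big).
\]
So the supremum of $D$ is at least $\Delta/4$, as used in Remark~\ref{rem:est}.

The next pair is a special case of the product perturbation of \citet{cribeiro26}.

\begin{lemmaA}[Perturbing two components]\label{lem:pair}
Let Assumption~\ref{as:main} hold with $\Delta_1\Delta_2>0$, and let $\eta\in[0,1]$. There are product measures $\Q$ and measures $\P$ with $\TV(\P^n,\Q^n)\le\eta\sqrt{n/2}$ and with $\HSIC(\P)$ arbitrarily close to $\eta\sqrt{\Delta_1\Delta_2}/2$.
\end{lemmaA}
\begin{proof}
Let $\Q$ be uniform on $\{x_1,y_1\}\times\{x_2,y_2\}\times\{x_3\}\times\dots\times\{x_d\}$. Let $\P$ have density $1+\eta\varphi_1\varphi_2$ with respect to $\Q$, where $\varphi_i(x_i)=1$ and $\varphi_i(y_i)=-1$. The marginals of $\P$ and $\Q$ agree, so
\[
\HSIC(\P)=\frac\eta4\prod_{i=1}^2\|K_i(\cdot,x_i)-K_i(\cdot,y_i)\|.
\]
The $i$-th norm can be made arbitrarily close to $\sqrt{2\Delta_i}$. Finally, $\KL(\P\|\Q)\le\eta^2$, and Pinsker's inequality applies.
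\end{proof}

\begin{lemmaA}[Moments under shuffling]\label{lem:shuffle}
Fix a sample. Let $X_1^*,\dots,X_n^*$ be the rows obtained by applying independent uniform permutations to its $d$ columns, and let $\P_n^*$ be their empirical measure. Shuffling leaves $\hat\m$ and $\hat\lambda$ unchanged, and
\[
\E\HSIC^2(\P_n^*)\le\frac2n,\qquad\E\Lambda_{\hat\m}(X_j^*)^2\le(1+\hat\lambda)^2.
\]
\end{lemmaA}
\begin{proof}
The empirical marginals are unchanged, and each $X_j^*$ has law $\otimes_i\hat\P_n|_i$. By Lemma~\ref{lem:Lambda}, $\Lambda_{\hat\m}(X_j^*)$ is a sum of independent terms in $[0,2]$ with total mean $\hat\lambda$. Its second moment is therefore at most $\hat\lambda^2+2\hat\lambda$.

The first bound is trivial for $n=1$. For $n\ge2$, let $b_i$ be the average off-diagonal entry of the Gram matrix of the $i$-th column. The average of all entries is $\|\hat\m_i\|^2$, and that of the diagonal entries lies in $[\|\hat\m_i\|^2,1]$. Hence $-1/(n-1)\le b_i\le\|\hat\m_i\|^2$. Since $\E\mu_K(\P_n^*)=\otimes_i\hat\m_i$,
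\[
\E\HSIC^2(\P_n^*)=\E\|\mu_K(\P_n^*)\|^2-\prod_i\|\hat\m_i\|^2\le\frac1n+\frac{n-1}n\prod_ib_i-\prod_i\|\hat\m_i\|^2.
\]
If all $b_i\ge0$, this is at most $1/n$. Otherwise $|\prod_ib_i|\le1/(n-1)$, and it is at most $2/n$.
\end{proof}

The exponential argument in the next proof is in the style of \citet{catoni12}.

\begin{lemmaA}[Means of samples with a small second moment]\label{lem:mean}
Let $Y_1,\dots,Y_n\in[0,\Delta]$ be i.i.d.\ with mean $\lambda$, and let $V,b,\eta>0$. The probability that
\[
\frac1n\sum_jY_j^2\le V^2\qquad\text{and}\qquad\lambda-\bar Y\notin\Big[-\frac{2bV}{\sqrt n},\;\eta+\frac{2bV}{\sqrt n}\Big]
\]
is at most $e^{-n\eta/\Delta}+2e^{1/4-b}$.
\end{lemmaA}
\begin{proof}
The first condition forces $Y_j\le\tau\coloneqq V\sqrt n$ for all $j$. If $\Pr(Y_1>\tau)\ge\eta/\Delta$, this has probability at most $e^{-n\eta/\Delta}$.

Otherwise, $0\le\lambda-\E\min(Y_1,\tau)\le\eta$. Put $\xi_j=\min(Y_j,\tau)/(2\tau)\in[0,1/2]$. On the event in the statement, $\sum_j\xi_j^2\le1/4$ and $|\sum_j(\xi_j-\E\xi_j)|>b$. The inequality $e^{z-z^2}\le1+z$, valid for $z\ge-1/2$, gives
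\[
\E\exp\Big(\pm\sum_j(\xi_j-\E\xi_j)-\sum_j\xi_j^2\Big)\le1.
\]
By Markov's inequality, the event has probability at most $2e^{1/4-b}$.
\end{proof}

\section{External Results}\label{sec:ext}

We use the following classical statements, together with Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and the bound $\TV\le\sqrt{1-A^2}$ in terms of the Hellinger affinity $A$ \citep[Section~2.4]{tsybakov09}.

\begin{theoremA}[Two-point method; {\citealt[Theorem~2.2]{tsybakov09}}]\label{th:lecam}
Let $F$ be a real functional and suppose $\TV(\P^n,\Q^n)\le1/2$. Under $\P$ or under $\Q$, any estimator of $F$ errs by at least $|F(\P)-F(\Q)|/2$ with probability at least $1/4$. Its $L_2$ error is then at least $|F(\P)-F(\Q)|/4$.
\end{theoremA}

\begin{theoremA}[Van Trees inequality; \citealt{gill95}]\label{th:vt}
Consider a smooth one-parameter exponential family with Fisher information $I(\lambda)$, and a continuously differentiable function $F$. Let $\pi$ be a continuously differentiable prior density on a compact interval inside the parameter set, vanishing at its endpoints. The Bayes mean squared error of any estimator of $F(\lambda)$ is at least
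\[
\frac{\big(\int F'\pi\big)^2}{\int I\pi+\int(\pi')^2/\pi}.
\]
\end{theoremA}

\begin{theoremA}[Moments of sums; {\citealt[Theorem~6.20]{ledoux91}}]\label{th:moment-ineq}
Let $\xi_1,\dots,\xi_n$ be independent centered elements of a separable Hilbert space with $\|\xi_j\|\le b$. Then $\|\sum_j\xi_j\|_{L_8}\le C\big(\|\sum_j\xi_j\|_{L_2}+b\big)$.
\end{theoremA}

\begin{theoremA}[Berry-Esseen inequality; \citealt{vanbeek72}]\label{th:be}
Let $U$ be a sum of independent centered real variables bounded in absolute value by $b$, with $\Var U=\sigma^2>0$. The distribution function of $U/\sigma$ differs from the standard normal one by at most $b/\sigma$.
\end{theoremA}

\end{document}
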